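\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\WF}{WF}
\DeclareMathOperator{\ReLU}{ReLU}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sph}{\mathbb{S}^1}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}

\title{The Exact Wavefront Set of a ReLU Layer\\ on Piecewise Smooth Images}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
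\maketitle

\begin{abstract}
We determine the wavefront set of $\ReLU(f)$ for every smooth, and more generally every piecewise smooth, function $f$ in the plane. The description by Andrade-Loarca, Kutyniok, \"Oktem and Petersen leaves open the directions above critical and singular boundary points of the positive support. We show that there are only two possibilities at any point: the singular directions are exactly the limits of the normals of nearby edges, or all directions are singular. The smooth pieces may be arbitrarily degenerate, and the class of functions is stable under ReLU layers. We give explicit tests that decide between the two cases at all zeros of finite order and for all piecewise analytic functions.
\end{abstract}

\noindent\textbf{Keywords:} Microlocal analysis, wavefront set, ReLU, deep learning, hyperbolic polynomials.

\smallskip\noindent\textbf{Mathematics Subject Classification:} 35A18, 26E10, 68T07.

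\section{Introduction}
The wavefront set of an image lists its singularities together with their orientations. In limited-angle tomography, the orientation decides whether a singularity can be seen in the data \cite{Quinto}. To follow singularities through a learned reconstruction method, one needs to know what each layer of the network does to the wavefront set. Classical microlocal analysis deals with the linear layers. The difficulty lies in the activation function $\ReLU(f)=\max\{f,0\}$.

This operator was studied by Andrade-Loarca, Kutyniok, \"Oktem and Petersen \cite{AKOP}. They divide the boundary of the positive support of $f$ into three sets: $R_f$, where $f$ is smooth and $\nabla f\neq0$; $C_f$, where $f$ is smooth and $\nabla f=0$; and $S_f$, where $f$ is singular. Their main theorem \cite[Subsection~4.2.4]{AKOP} states that, outside an exceptional set caused by a cut-off,
\begin{equation}\label{eq:old}
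\WF(\ReLU(f))=\mathcal A_f\cup\mathcal R_f\cup\mathcal{CS}_f .
\end{equation}
Here $\mathcal A_f$ is the part of $\WF(f)$ above the interior of the positive support, and $\mathcal R_f$ consists of the directions $\pm\nabla f/|\nabla f|$ above $R_f$. The term $\mathcal{CS}_f$ is \emph{defined} as the part of the left-hand side above $C_f\cup S_f$, and the theorem bounds it only by $(C_f\cup S_f)\times\Sph$.

\subsection{Main contributions}
We determine $\mathcal{CS}_f$ above all of $C_f$, and above every point of $S_f$ near which $f$ is piecewise smooth. For $u=\ReLU(f)$, Theorem~\ref{thm:main} gives the identity
\begin{equation}\label{eq:new}
\WF(u)=\overline{\E(u)}\cup\bigl(V(u)\times\Sph\bigr).
\end{equation}
The set $\E(u)$ consists of the \emph{edges} of $u$ with their normals. The set $V(u)$ of \emph{vertices} is defined by an algebraic condition on Taylor expansions of the pieces of $u$. Neither definition uses the Fourier transform. In particular, \eqref{eq:new} is a rigidity statement: \emph{if a single direction is regular at a point, then so is every direction that is not a limit of edge normals.} Zeros of infinite order and accumulating edges are allowed.

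In two cases we reduce the choice between the two alternatives to a finite test.
\begin{enumerate}
\item At a zero of finite order $m$ of a smooth function, it is decided by the smoothness of $m-1$ explicit functions of one variable (Theorem~\ref{thm:finite}). For $m=1$ there is no condition, which recovers $\mathcal R_f$.
\item For a piecewise analytic function, the set of singular directions is finite if every edge continues analytically through the point with the same jump. Otherwise it is $\Sph$ (Theorem~\ref{thm:analytic}).
\end{enumerate}
For example, at the origin $\ReLU(xy)$ is singular in all directions, whereas $\ReLU(x^3-3xy^2)$ is singular in exactly six. The function $\ReLU(y(y-x^k))$, $k\ge1$, is singular there in two directions if $k$ is even and in all directions if $k$ is odd.

Some hypothesis at $S_f$ is necessary, since the dichotomy is false for general continuous $f$ (Remark~\ref{rem:tight}). We make no claim at points where $f$ is not piecewise smooth.

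\subsection{Outline of the paper}
Section~\ref{sec:ps} introduces piecewise smooth functions and their edges. Section~\ref{sec:zoom} magnifies such a function along a sequence of points and scales. Modulo rapidly decaying errors, the smooth pieces then become analytic functions over a non-archimedean field. Section~\ref{sec:main} uses this to prove \eqref{eq:new}. Section~\ref{sec:tests} contains the two tests, examples on tightness, and the consequence for residual networks. Appendix~\ref{app} states the less familiar results that we quote.

\subsection{Related work}
\subsubsection{Wavefront sets in learned reconstruction}
Visible and invisible singularities guide the design of several learned methods, see for instance \cite{Bubba,FGH}. The closest earlier work is \cite{AKOP}, and we know of no later determination of $\mathcal{CS}_f$. A proposition following the main theorem of \cite{AKOP} identifies the part of $\mathcal{CS}_f$ above $C_f$ with the wavefront set of the Heaviside function of $f$, which is itself not computed there. That identification fails for $f=e^{-1/y}\mathbf 1_{\{y>0\}}$. Theorem~\ref{thm:finite} proves it at all zeros of finite order.

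\subsubsection{Edges and corners}
Singular directions of polygons, and of images with finitely many smooth boundary arcs, have been analysed with shearlets \cite{KL,GL,KP}. It is well known that a corner can be singular in non-normal directions. These results presuppose a simple edge set. The zero set of a smooth function, in contrast, can be any closed set.

\subsubsection{Origin of the tools}
Continuous selections of smooth functions come from non-smooth optimisation \cite{Scholtes}. The field we use is Robinson's field of asymptotic numbers \cite{LR,TW}. The Galois argument in Proposition~\ref{prop:balance} is modelled on the monodromy proof of Newton's lemma on ovals \cite{Vassiliev}. The first step of Lemma~\ref{lem:turn} is a classical argument for hyperbolic polynomials \cite[Section~8.7]{H}. Theorem~\ref{thm:finite} relies on theorems of Joris \cite{Joris} and Swan \cite{Swan}.

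\section{Piecewise smooth functions and their edges}\label{sec:ps}
Throughout, $\Omega\subset\R^2$ is open, points are written $z=(x,y)$, and $H=\mathbf 1_{(0,\infty)}$. Images are real-valued, so their wavefront sets are symmetric under $\xi\mapsto-\xi$. The fibre of $\Lambda\subset\Omega\times\Sph$ above $p$ is denoted by $\Lambda_p$. A smooth function is \emph{flat} at a point if its Taylor series there is zero.

\begin{definition}[Piecewise smooth function]
A \emph{presentation} of $u$ on an open set $U$ consists of \emph{pieces} $a_1,\dots,a_N\in C^\infty(U)$ and a nowhere flat $g\in C^\infty(U)$ such that, on $\{g\ne0\}$, the function $u$ is continuous and $u(z)\in\{a_1(z),\dots,a_N(z)\}$. We call $u$ \emph{piecewise smooth} if it has a presentation near every point, and \emph{piecewise analytic} if $g$ and the $a_i$ can be taken real analytic.
\end{definition}
The zero set of $g$ is covered by countably many smooth curves, so the values of $u$ on it play no role. Nothing is assumed about the sets $\{a_i=a_j\}$. Both classes are closed under sums, products, translations and $\ReLU$, which merely adds the piece $0$. The training images of \cite{AKOP} are piecewise analytic.

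For a distribution $f$, the operator of \cite{AKOP} is $\ReLU_{\kappa,\phi_\kappa}(f)=\mathbf 1_{\supp_+(f)}(1-\theta_\kappa)f$. Here $\supp_+(f)$ is the positive support, and $\theta_\kappa$ is a smooth cut-off that vanishes if $f\in L^2_{\rm loc}$. On an open set where $f$ is piecewise smooth, this equals $(1-\theta_\kappa)\max\{f,0\}$ and is again piecewise smooth.

\begin{definition}[Edge]
A pair $(q,\xi)\in\Omega\times\Sph$ is an \emph{edge} of $u$ if there are a polynomial $\pi$ and a homogeneous polynomial $b\neq0$ of degree $k\ge0$ such that
\begin{equation}\label{eq:edge}
t^{-k}\bigl(u(q+tz)-\pi(tz)\bigr)\to b(z)H(\xi\cdot z)\quad\text{in $L^1_{\rm loc}$ as $t\downarrow0$.}
\end{equation}
The set of edges is $\E(u)$, and $\overline{\E(u)}$ is its closure in $\Omega\times\Sph$.
\end{definition}
Replacing $(\pi,b)$ by $(\pi+b,-b)$ shows that $\E(u)$ is symmetric in $\xi$. If a smooth $f$ is not flat at $q$, let $f_q$ be the lowest non-zero homogeneous term of its Taylor series at $q$. Put
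\[
\N_f=\{(q,\xi): f\text{ is not flat at $q$, and }(\xi\cdot z)f_q(z)\text{ does not change sign}\}.
\]

\begin{proposition}\label{prop:edge}
For piecewise smooth $u$ we have $\overline{\E(u)}\subset\WF(u)$. For smooth $f$ we have $\E(\ReLU(f))=\N_f$. If $f$ is nowhere flat, then also $\E(H(f))=\N_f$.
\end{proposition}
\begin{proof}
Assume \eqref{eq:edge} with $q=0$ and $\xi=(1,0)$, and suppose that $(q,\xi)\notin\WF(u)$. For a suitable cut-off $\chi$ equal to $1$ near $0$, the Fourier transform of $v=\chi(u-\pi)$ decays rapidly in an open cone around $\xi$. We have $\int_{|z|\le s}|v|\le Cs^{k+2}$ for all $s>0$, so $t^{-k}v(tz)\to b(z)H(x)$ as tempered distributions. The Fourier transform of the limit therefore vanishes in the cone. But for $\zeta_1>0$ it equals $\sum_l c_l\zeta_1^{l-k-1}\delta^{(l)}(\zeta_2)$ with some $c_l\ne0$, a contradiction. Since $\WF(u)$ is closed, the first claim follows.

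Every pair in $\N_f$ is an edge of $\ReLU(f)$ with $b=\pm f_q$, and of $H(f)$ with $b=\pm1$. Conversely, let $(q,\xi)$ be an edge of $\ReLU(f)$. Then $f$ is not flat at $q$, as the limit in \eqref{eq:edge} would otherwise be a polynomial. On a sector where $f_q\ne0$, that limit is $\lim t^{-k}(a(q+tz)-\pi(tz))$ with $a=f$ or $a=0$. This is a polynomial depending only on the sign of $f_q$. Hence $f_q$ has one sign on $\{\xi\cdot z>0\}$ and the opposite sign on $\{\xi\cdot z<0\}$, apart from zeros. For $H(f)$, take $a=1$ or $a=0$.
\end{proof}

\section{Zooms and vertices}\label{sec:zoom}
\subsection{Asymptotic numbers}
Fix a free ultrafilter on $\mathbb N$. The phrase \emph{almost all $n$}, and all limits in $n$, refer to it. Let $r_n\in(0,1)$ tend to $0$. A sequence $c_n$ is \emph{moderate} if, for some $A$, we have $|c_n|\le r_n^{-A}$ for almost all $n$. It is \emph{negligible} if, for every $A$, we have $|c_n|\le r_n^A$ for almost all $n$. For functions these words refer to supremum norms.

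Moderate real sequences modulo negligible ones form a real closed field $K\supset\R$. It is complete for the ultrametric absolute value
\[
\|[c_n]\|=\exp\lim\bigl(\log|c_n|/|\log r_n|\bigr),
\]
which induces the order topology. Complex sequences give the algebraic closure $K(i)$. We write $|c|=\max\{c,-c\}\in K$, and call elements of $K$ \emph{real} when we speak of roots. We often use the following principle: if a property holds for almost all $n$ along every sequence $z_n\in C_n$, then for almost all $n$ it holds on all of $C_n$. Otherwise one could select a sequence of counterexamples.

Let $D=\{x\in K:\|x\|\le e^\eta\}$. The number $\eta\in(0,1/2)$ is small and may be decreased finitely many times. Let $T_1$ and $T_2$ be the Tate algebras of power series converging on $D$ and $D^2$. \emph{Generic $x$} means all but finitely many $x\in D$. \emph{Generic $z$} means all $z\in D^2$ outside the zero set of some non-zero element of $T_2$. Three facts link these algebras to ordinary functions.
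\begin{enumerate}
\item[(F1)] Suppose $|\partial^\alpha F_n|\le C_\alpha r_n^{\eta'|\alpha|-C}$ for all $\alpha$ on $|z|\le r_n^{-\eta'}$, where $\eta'>\eta$. Then the Taylor coefficients at $0$ define a series $F$ in $T_1$ or $T_2$, and $F([z_n])=[F_n(z_n)]$ by Taylor's theorem. By Cauchy's estimates, this applies to moderate holomorphic functions on a larger disc.
\item[(F2)] Conversely, let $F=\sum c_\alpha z^\alpha$ be given. After decreasing $\eta$, we can choose representatives with $|c_{\alpha,n}|\le r_n^{3\eta|\alpha|-C}$ for all $\alpha$ and $n$. Then $F_n=\sum c_{\alpha,n}z^\alpha$ is holomorphic and moderate on the polydisc of radius $r_n^{-2\eta}$. It represents $F$ and its derivatives at all points over $K(i)$ of norm at most $e^\eta$. We represent monic polynomials in $y$ by monic polynomials in $y$.
\item[(F3)] Consider a moderate sequence of measurable functions on intervals or boxes within $|z|\le 2r_n^{-\eta}$. If its values are negligible along all sequences with generic class, then its $L^1$-norms are negligible. In one variable, remove intervals of length $r_n^A$ around the exceptional points, with $A$ arbitrary. In two variables, apply this twice.
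\end{enumerate}

The \emph{Gauss norm} of $F\in T_2\setminus\{0\}$ is the largest norm of a coefficient. Dividing by such a coefficient and passing to the residue field gives a polynomial $\bar F$, defined up to a constant factor. We call $F$ \emph{conic} if $\bar F$ is homogeneous, and \emph{regular in $y$} if in addition $\bar F(0,1)\ne0$. Factors of a conic series are conic.

By a \emph{Weierstrass polynomial} we mean a monic conic $Q\in T_1[y]$ of Gauss norm $1$. Its monic factors are again Weierstrass polynomials. If $d=\deg Q$ and $\eta$ is small, then the coefficient of $y^l$ has norm at most $\max\{1,\|x\|\}^{d-l}$ at $x$. Thus
\begin{equation}\label{eq:roots}
Q(x,y)=0,\quad x,y\in K(i),\quad \|x\|\le e^\eta\quad\Longrightarrow\quad\|y\|\le\max\{1,\|x\|\}.
\end{equation}
For small $\eta$, a series that is regular in $y$ is a unit times a Weierstrass polynomial (Theorem~\ref{thm:tate}).

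A monic $Q\in T_1[y]$ is \emph{hyperbolic} if all roots $h_1(x),\dots,h_d(x)$ of $Q(x,\cdot)$ are real for generic $x$, and hence for all $x\in D$ by continuity. We then put
\[
H_Q(x,y)=\sum_{j=1}^dH(y-h_j(x)).
\]

\begin{remark}\label{rem:mvt}
Let $Q$ be hyperbolic and squarefree. Its ordered roots are continuous on $D$. Suppose the discriminant has no zero in $[x,x']\subset D$. Then, for almost all $n$, the roots of $Q_n$ over $[x_n,x_n']$ are real and simple, because two equal or conjugate roots would have the same class. They are therefore real analytic functions, whose derivatives represent the slopes $-\partial_xQ/\partial_yQ$. Consequently, the mean value and intermediate value theorems are available for the roots and their slopes on $[x,x']$.
\end{remark}

\subsection{Zooming into a piecewise smooth function}
Fix a presentation of $u$ on $U$. A \emph{zoom} is a sequence $(p_n,r_n)$ with $p_n$ in a compact subset of $U$ and $r_n$ as above. Put $p_\infty=\lim p_n$ and $u_n(z)=u(p_n+r_nz)$. For smooth $a$, the functions $a(p_n+r_nz)$ define a series $\tilde a\in T_2$ by (F1). Let
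\[
\Phi=g\prod_{i<j,\ \tilde a_i\ne\tilde a_j}(a_i-a_j),\qquad G=\tilde\Phi .
\]
We have $G\neq0$, because $g$ is not flat at $p_\infty$. The zoom is \emph{conic} if $G$ is conic. Replacing $r_n$ by $r_n^\delta$ leaves $K$ and $\Phi$ unchanged, and multiplies the part of $G$ of degree $d$ by $[r_n^{(\delta-1)d}]$. Two non-zero homogeneous parts have the same Gauss norm for at most one $\delta$. Hence
\begin{equation}\label{eq:conic}
(p_n,r_n^\delta)\text{ is conic for all but countably many }\delta>0.
\end{equation}

At a point $w\in U$ with $\Phi(w)\ne0$, all pieces with $a_i(w)=u(w)$ have the same series $\tilde a_i$. We call it the \emph{type} of $w$. By continuity of $u$, the type is locally constant on $\{\Phi\ne0\}$. If $z=[z_n]\in D^2$ and $G(z)\neq0$, then $p_n+r_nz_n$ has the same type for almost all $n$. We call this type the \emph{active piece} $u_z\in T_2$. It satisfies $[u_n(z_n)]=u_z(z)$.

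If $G$ has no zero on a closed segment in $D^2$, then $\Phi$ has no zero on almost all of the corresponding segments in $U$. So $u_z$ is independent of the representative of $z$, and \emph{$u_z$ is constant along segments that avoid $\{G=0\}$}.

\begin{definition}[Vertex]\label{def:vertex}
A conic zoom is \emph{balanced} if, after a rotation of $\R^2$,
\begin{equation}\label{eq:bal}
u_z=b_0+\sum_{i=1}^lH_{Q_i}(z)\,b_i\quad\text{in $T_2$, for generic $z$.}
\end{equation}
Here $b_0\in T_2$, $b_1,\dots,b_l\in T_2\setminus\{0\}$, and the $Q_i$ are hyperbolic Weierstrass polynomials whose product is a squarefree divisor of $G$. A point is a \emph{vertex} of $u$ unless $u$ has a presentation near it for which every conic zoom is balanced. The set of vertices is $V(u)$.
\end{definition}
In words, \eqref{eq:bal} says that each curve across which the active piece jumps has only real sheets, and that the jump is the same on all of its sheets.

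\section{Microlocal analysis of piecewise smooth functions}\label{sec:main}
We first show that one regular direction forces all conic zooms to be balanced. We then show that a balanced zoom has a similar representation in every direction that avoids the edge normals. A shift of contour finally gives Fourier decay in those directions.

\subsection{One regular direction forces balance}
In the next lemma, $\mathcal O$ is either the Tate algebra of a closed disc over $K(i)$, or the algebra of functions holomorphic near a closed disc in $\C$. The disc is centred at $0$.

\begin{lemma}\label{lem:indep}
Let $y_1,\dots,y_d$ be distinct points of the disc, and let $\beta_1,\dots,\beta_d\in\mathcal O$ satisfy
\[
\sum_j\beta_j=0,\qquad\sum_j\int_0^{y_j}\beta_j(y)y^k\,dy=0\quad\text{for all }k\ge0.
\]
Then all $\beta_j$ vanish.
\end{lemma}
\begin{proof}
By density, $y^k$ may be replaced by any element of $\mathcal O$. So the solutions $\beta=(\beta_j)$ form an $\mathcal O$-module. Put $w=\prod_j(y-y_j)$. Integration by parts shows that $w\beta'$ is a solution whenever $\beta$ is.

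Take a non-zero solution with the fewest non-zero entries, say with $\beta_1\ne0$. The solution $w(\beta_1\beta'-\beta_1'\beta)$ has fewer, so it vanishes. Hence $\beta_j=c_j\beta_1$ with constants satisfying $c_1=1$ and $\sum c_j=0$. It follows that $\sum c_jF(y_j)=0$ whenever $\beta_1$ divides $F'$. Since $\beta_1$ has finitely many zeros, Hermite interpolation gives such a polynomial $F$ with $F(y_1)=1$ and $F(y_j)=0$ for $j>1$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:balance}
Let $u$ have a presentation on $U$, and let $\WF(u)$ be disjoint from $U\times\Gamma$ for a non-empty open arc $\Gamma$. Then every conic zoom in $U$ is balanced.
\end{proposition}
\begin{proof}
The form $\bar G$ vanishes in only finitely many directions. Rotate so that $(1,0)\in\Gamma$ and $G$ is regular in $y$. Let $W$ be the squarefree part of the Weierstrass polynomial of $G$, and let $d=\deg W$.

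\emph{Step 1: The moments are analytic.} Put $R_n=r_n^{-\eta}$ and $\ell_n=r_nR_n$. Take $\chi\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and set
\[
m_{k,n}(x)=\int u_n(x,y)\,y^k\chi(y/R_n)\,dy .
\]
Let $v$ be $u$ times a cut-off in $U$ that equals $1$ near the closure of $\{p_n\}$. Then $\widehat v$ is bounded and decays rapidly in a cone around $\pm(1,0)$. Let $\psi(z)=\chi(x)y^k\chi(y)$ and $\psi_n(z)=\psi((z-p_n)/\ell_n)$. In the convolution $\widehat{\psi_n}*\widehat v$ at $(\tau,0)$, split the integral according to whether the argument of $\widehat{\psi_n}$ is shorter than a small multiple of $|\tau|$. This gives
\[
|\widehat{\psi_nv}(\tau,0)|\le C_{k,M}(1+\ell_n|\tau|)^{-M}\quad\text{for all }M.
\]
So $\int\psi_nv\,dy$ agrees almost everywhere with a smooth function whose $j$th derivative is $O(\ell_n^{-j-1})$. After rescaling, $m_{k,n}$ agrees almost everywhere on $|x|\le R_n$ with a smooth function whose $j$th derivative is $O(r_n^{-2}R_n^{k-j-1})$. Now halve $\eta$, keeping $R_n$. By (F1), each $m_{k,n}$ defines an element of $T_1$. The null sets are avoided by a negligible change of the representative of $x$.

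\emph{Step 2: The moments in terms of jumps.} By \eqref{eq:roots}, the active pieces $b_\pm$ at $(x,\pm[R_n])$ do not depend on $x\in D$. For generic $x$, let $y_1,\dots,y_d$ be the distinct roots of $W(x,\cdot)$. If $y_j$ is real, let $\alpha_j$ be the active piece just above $(x,y_j)$ minus the one just below. Otherwise let $\alpha_j=0$. Then $\sum\alpha_j=b_+-b_-$ and
\begin{equation}\label{eq:jumps}
u_{(x,y)}=b_-+\sum_{y_j\text{ real}}H(y-y_j)\,\alpha_j .
\end{equation}
Subtract $b_-+H(y)(b_+-b_-)$. The moments of this function also lie in $T_1$, as one sees by differentiating under the integral sign and using (F1). By (F3), there are $\mu_k\in T_1$ such that, for generic $x$,
\begin{equation}\label{eq:mom}
\sum_j\int_0^{y_j}\alpha_j(x,y)y^k\,dy=\mu_k(x)\quad\text{for all }k\ge0.
\end{equation}

\emph{Step 3: Galois invariance.} Let $Y_1,\dots,Y_d$ be the roots of $W$ in a splitting field over the fraction field of $T_1$, and let $B=T_1[Y_1,\dots,Y_d]$. For $F\in T_2$, Weierstrass division by $W$ defines $F(x,Y_j)\in B$. So for a $d$-tuple $\alpha$ of differences of the $\tilde a_i$ we can form
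\[
M_k(\alpha)=\sum_j\int_0^{Y_j}\alpha_j(x,y)y^k\,dy\in B .
\]
The domain $B$ is integral over $T_1$. Hence evaluation at each $x\in D$ extends to a homomorphism $e_x\colon B\to K(i)$. A non-zero element of $B$ divides a non-zero element of $T_1$, so only finitely many $e_x$ annihilate it.

Number the roots in Step 2 by $y_j=e_x(Y_j)$. Each generic $x$ then yields one of finitely many tuples $\alpha$. By \eqref{eq:mom}, a tuple that occurs for infinitely many $x$ satisfies
\begin{equation}\label{eq:system}
\sum_j\alpha_j=b_+-b_-,\qquad M_k(\alpha)=\mu_k\quad\text{for all }k.
\end{equation}
This system has at most one solution: apply Lemma~\ref{lem:indep} to the difference of two solutions at a generic $x$. Therefore the same tuple $\alpha$ occurs for generic $x$. The Galois group permutes the $Y_j$ and fixes the $\mu_k$, so it fixes $\alpha$.

For each value $b\ne0$ of $\alpha$, the polynomial $Q_b=\prod_{\alpha_j=b}(y-Y_j)$ thus has coefficients in the fraction field of $T_1$. They are integral over $T_1$, so they lie in $T_1$. Since $\alpha_j=0$ at non-real roots, $Q_b$ is hyperbolic. Now \eqref{eq:jumps} reads $u_z=b_-+\sum_bH_{Q_b}(z)\,b$.
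\end{proof}

\subsection{Jumps in a zoom come from edges}
A curve in a zoom may stand for a complicated bundle of zero sets of negligible width. We show that such a bundle contains true edges with nearly the same normal.

\begin{lemma}\label{lem:edge}
Consider any zoom and a point $z_0\in D^2$. Suppose that in $K[[z-z_0]]$ the series $G$ is a unit times $Q^m$, where $Q(z_0)=0$ and $\partial_yQ(z_0)\ne0$. Suppose also that the active pieces just above and just below $z_0$ differ. Let $\nu\in\Sph$ be the limit of a representative of $\nabla Q(z_0)/|\nabla Q(z_0)|$. Then $(p_\infty,\nu)\in\overline{\E(u)}$.
\end{lemma}
\begin{proof}
\emph{Step 1: A further magnification.} We may move the centres $p_n$ so that $z_0=0$, and assume $\partial_yQ(0)>0$. For each of the factors $F=g$ or $F=a_i-a_j$ of $\Phi$, the series $\tilde F$ is a unit times $Q^k$ for some $k\le m$. So the derivatives of $F$ at $p_n$ of order less than $k$ are negligible, and those of order $k$ are not all negligible. For large $A$, Taylor's theorem gives constants $c_n\ne0$ with
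\[
F(p_n+r_n^Aw)/c_n\to(\nu\cdot w)^k\quad\text{in $C^\infty$ on bounded sets.}
\]
Put $\tau=[r_n^{A-1}]$. For large $A$, the series $G$ has no zero on the segments from $\pm(0,\tau)$ to $\pm\tau\nu$. Hence the points $p_n\pm r_n^A\nu$ have different types for almost all $n$.

Fix $\eps\in(0,1)$. Use $w$ as the coordinate, rotate so that $\nu=(0,1)$, and write $w=(x,y)$. Let $Z$ be the zero set of $\Phi$ in $[-1,1]^2$. For almost all $n$, the following hold on this square. We have $Z\subset\{|y|<\eps\}$, and the top and bottom sides have different types. Each factor $F$ has $\partial_y^kF\ne0$ for its own $k$. The derivatives $\partial_y^m\Phi$ and $(\partial_x+\eps\partial_y)^m\Phi$ have no zeros. Fix such an $n$. By Rolle's theorem, $Z$ has at most $m$ points on every vertical line and on every line of slope $\eps$.

\emph{Step 2: Almost every vertical line carries an edge.} The set $Z$ is covered by the sets $\{\partial_y^{j-1}\Phi=0,\ \partial_y^j\Phi\ne0\}$, and hence by countably many smooth graphs $y=h(x)$. Consider one of them. Let $\varphi$ run through $g$ and \emph{all} differences $a_i-a_j$. Discard those $x$ at which one of the functions $x\mapsto(\partial_y^l\varphi)(x,h(x))$, $l\ge0$, has a zero of finite order. Such zeros are isolated, so only countably many $x$ are discarded in total. At a remaining point $q$ of the graph, each $\varphi$ is either flat or has the Taylor series of a unit times a power of $y-h(x)$.

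For small $\delta>0$, the non-flat $\varphi$ therefore have no zero in the two connected regions
\[
|x-q_1|^{m+2}<\pm(y-h(x))<\delta .
\]
In each region $u$ is continuous, and all pieces that $u$ takes there have the same Taylor series at $q$. Thus $u=a_\pm+O(|w-q|^M)$ there for all $M$, with pieces $a_\pm$ that $u$ takes on the vertical line through $q$.

Each vertical line contains a point $q\in Z$ at which the type changes. If the line was not discarded, then $a_+-a_-$ can be taken to be a factor of $\Phi$, up to sign. Its Taylor series is a unit times $(y-h(x))^k$ with $k\le m$. The two regions cover the disc of radius $t$ around $q$ up to an area $O(t^{m+3})$. So \eqref{eq:edge} holds at $q$, with $\pi$ a Taylor polynomial of $a_-$ and $\xi$ normal to the graph.

\emph{Step 3: One of these edges has small slope.} Assign each point of $Z$ to the first graph $h_i$ containing it. Let $Z_i$ be the set of abscissae of the points assigned to $h_i$. The area formula gives
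\[
\sum_i\int_{Z_i}|h_i'(x)-\eps|\,dx=\int_{-2\eps}^{2\eps}\#\bigl(Z\cap\{y-\eps x=c\}\bigr)\,dc\le4m\eps .
\]
Hence one of the edges from Step 2 has $|h_i'-\eps|\le2m\eps$. Since $\eps$ is arbitrary and this holds for almost all $n$, the claim follows.
\end{proof}

The lemma applies to every zero of a polynomial $Q_i$ in \eqref{eq:bal} over generic $x$. Indeed, for an irreducible factor $Q$ of $Q_i$, write $G=Q^mG'$ with $Q\nmid G'$. The discriminant of $\prod Q_i$ is non-zero, and so is the resultant of $Q$ with the remainder of $G'$ modulo $Q$. Away from their zeros, $G$ has the required form, and the jump is $b_i\neq0$.

\subsection{Changing the direction}
\begin{lemma}\label{lem:turn}
Let $Q$ be a squarefree hyperbolic Weierstrass polynomial. Let $\xi\in K^2$ be a unit vector, and put $s=\xi_1x+\xi_2y$ and $t=-\xi_2x+\xi_1y$. Suppose there is $c\in\R$, $c>0$, such that
\begin{equation}\label{eq:slope}
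|\xi_1-\xi_2\,\partial_xQ/\partial_yQ|\ge c\quad\text{at all zeros of $Q$ over generic $x$.}
\end{equation}
Then there are hyperbolic Weierstrass polynomials $Q^\pm(s,t)$ in the variable $t$ such that, at generic points,
\[
H_Q(x,y)=H_{Q^+}(s,t)-H_{Q^-}(s,t)+\deg Q^- .
\]
\end{lemma}
\begin{proof}
Let $d=\deg Q$. Let $X\subset D$ consist of the zeros of the discriminant and the exceptions in \eqref{eq:slope}. After decreasing $\eta$, all points of $X$ have norm at most $1$. For a root $h_j$, put $s_j(x)=\xi_1x+\xi_2h_j(x)$. By Remark~\ref{rem:mvt}, on each interval of $D\setminus X$ the function $s_j$ increases or decreases at rate at least $c$. We call the root \emph{rising} or \emph{falling} accordingly.

\emph{Step 1: Continuation through $X$.} Let $x_0\in X$, and let $y_0$ be a root of $Q(x_0,\cdot)$ of multiplicity $\mu$. Write $Q(x_0+\tau,y_0+w)=\sum c_{kl}\tau^kw^l$. We claim that $c_{kl}=0$ for $k+l<\mu$. Otherwise
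$\theta=\min\{k/(\mu-l):l<\mu,\ c_{kl}\ne0\}$
lies in $(0,1)$. As $\tau\downarrow0$ in $K$,
\[
\tau^{-\theta\mu}Q(x_0\pm\tau,y_0+\tau^\theta w)\to P_\pm(w)=\sum_{k=\theta(\mu-l)}(\pm1)^kc_{kl}w^l .
\]
Both limits have only real roots, and $P_+$ has a non-zero root. This contradicts the identity $P_-(e^{i\pi\theta}w)=e^{i\pi\theta\mu}P_+(w)$.

By the claim, $\tau^{-\mu}Q(x_0+\tau,y_0+\tau w)$ has the same limit $P$, of degree $\mu$, as $\tau\to0$ from either side. On each side, the difference quotients of the $\mu$ roots through $(x_0,y_0)$ tend to the roots $w$ of $P$, counted with multiplicity. These satisfy $|\xi_1+\xi_2w|\ge c$, and the sign tells whether the root is rising. So equally many rising roots enter and leave $(x_0,y_0)$.

We can thus relabel the roots as continuous functions $h_1,\dots,h_d$ on $D$, with signs $\epsilon_j$, such that
\begin{equation}\label{eq:mono}
\epsilon_j\bigl(s_j(x')-s_j(x)\bigr)\ge c(x'-x)\quad\text{for all }x<x'\text{ in }D.
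\end{equation}
The intermediate value property extends across $X$ by continuity. So each $s_j$ is a bijection of $D$.

\emph{Step 2: Hyperbolicity in $t$.} Since $\bar Q(0,y)=y^d$, we have $\|h_j(0)\|<1$. Then \eqref{eq:mono} gives $\|s_j(1)\|=1$. By homogeneity,
$\bar Q(-\bar\xi_2,\bar\xi_1)=\prod_j\overline{s_j(1)}\ne0$,
where bars denote residue classes. So $Q$ is regular in $t$, and it is a unit times a Weierstrass polynomial $Q'(s,t)$ of degree $d$. For generic $s_0$, the graphs of the $h_j$ meet the line $s=s_0$ in $d$ distinct points. Hence $Q'$ is hyperbolic. In particular,
\begin{equation}\label{eq:real}
\text{a zero of $Q$ over $K(i)$ with $\|x\|\le e^\eta$ and $s\in K$ lies in $K^2$.}
\end{equation}

\emph{Step 3: Separating rising and falling roots.} We show that $Q_\uparrow=\prod_{\epsilon_j=1}(y-h_j(x))$ has coefficients in $T_1$. Take representatives $Q_n$ and $\xi_n$. For large $A$, let $\Delta_{n,A}$ be the complex disc $|x|\le r_n^{-\eta}$, with the open discs of radius $r_n^A$ around representatives of the points of $X$ removed. For almost all $n$ this set is connected, and the roots of $Q_n$ over its real points are real and simple.

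On the curve $\{Q_n=0\}$ over $\Delta_{n,A}$, put $s=\xi_n\cdot(x,y)$ and define
\[
\vartheta=\Im s/\Im x\quad\text{for }x\notin\R,\qquad\vartheta=ds/dx\quad\text{for }x\in\R.
\]
This function is continuous. We claim that it has no zero, for almost all $n$. Suppose it vanishes at $(x_n,y_n)$. Then $s$ is real there, so $[x_n]\in D\setminus X$ by \eqref{eq:real}. Thus $\Im x_n$ is negligible. The root through $(x_n,y_n)$ is holomorphic and moderate on a disc of non-negligible radius around $\Re x_n$, and real on the real axis. By Cauchy's estimates, $\vartheta(x_n,y_n)$ differs negligibly from $ds/dx$ at $\Re x_n$. This contradicts \eqref{eq:slope}.

Form the product of $y-h$ over the roots $h$ of $Q_n(x,\cdot)$ with $\vartheta>0$. It has constant degree. Each of its coefficients $q_n$ is continuous on $\Delta_{n,A}$, holomorphic inside, and bounded by $r_n^{-C}$ with $C$ independent of $A$. The Cauchy integral of $q_n$ over the outer circle does not depend on $A$. After decreasing $\eta$, it defines a series $q$ by (F1), and $q\in T_1$ by conjugation symmetry.

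For $x=[x_n]\in D\setminus X$, the small circles contribute $O(r_n^{A-C'})$ to Cauchy's formula, with $C'$ independent of $A$. Since $A$ is arbitrary, $q(x)=[q_n(x_n)]$, which is the corresponding coefficient of $Q_\uparrow(x,\cdot)$. The falling roots are treated in the same way. So $Q=Q_\uparrow Q_\downarrow$ in $T_1[y]$.

\emph{Step 4: Counting roots.} Apply Step 2 to $Q_\uparrow$ and $Q_\downarrow$, and call the resulting polynomials $Q^+$ and $Q^-$. Let $(x,y)$ have the new coordinates $(s,t)$. Let the graph of $h_j$ meet the level set of $s$ at the point with abscissa $x_j$ and new coordinates $(s,t_j)$. Then
\[
\xi_2(y-h_j(x))=s_j(x_j)-s_j(x),\qquad x_j-x=\xi_2(t-t_j).
\]
If $\xi_2\ne0$, then \eqref{eq:mono} shows that $y-h_j(x)$ has the sign of $\epsilon_j(t-t_j)$. If $\xi_2=0$, the same is true because $\epsilon_j=\xi_1$. Summing over $j$ gives the result.
\end{proof}

\subsection{The wavefront set of $\ReLU(f)$}
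\begin{proposition}\label{prop:decay}
If every conic zoom for a presentation of $u$ on $U$ is balanced, then $\WF(u)\subset\overline{\E(u)}$ above $U$.
\end{proposition}
\begin{proof}
Let $p\in U$ and $(p,\xi^*)\notin\overline{\E(u)}$. Choose $\chi\in C_c^\infty(U)$ with $\chi(p)\ne0$ and an arc $\Gamma$ around $\xi^*$ such that $\pm\Gamma$ has positive distance from the directions of $\overline{\E(u)}$ above $\supp\chi$. Suppose that $\widehat{\chi u}$ does not decay rapidly in the directions of $\Gamma$.

At frequency $\lambda$, insert $1=\pi^{-1}\lambda^{2/3}\int\exp(-\lambda^{2/3}|z-q|^2)\,dq$ into the Fourier integral. The points $q$ at distance more than $\lambda^{-1/6}$ from $\supp\chi$ give a rapidly decaying contribution. So there are $A>0$, $\lambda_n\to\infty$, $\xi_n\in\Gamma$, and points $p_n$ approaching $\supp\chi$ such that
\begin{equation}\label{eq:lower}
\Bigl|\int(\chi u)(z)\exp\bigl(-\lambda_n^{2/3}|z-p_n|^2-i\lambda_n\xi_n\cdot z\bigr)dz\Bigr|\ge\lambda_n^{-A}\quad\text{for all }n.
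\end{equation}
By \eqref{eq:conic}, there is $\delta\in(0,1/3)$ such that $r_n=\lambda_n^{-\delta}$ gives a conic zoom. We show that the integral is negligible, contradicting \eqref{eq:lower}.

The zoom is balanced. By Lemma~\ref{lem:edge} and the choice of $\Gamma$, each $Q_i$ in \eqref{eq:bal} satisfies \eqref{eq:slope} with $\xi=[\xi_n]$. By Lemma~\ref{lem:turn}, the magnified function $\chi u$ is, at generic points, a finite sum of terms $b$ and $bH_Q(s,t)$. Here $b\in T_2$, and $Q$ is a hyperbolic Weierstrass polynomial in $t$. Up to a factor of modulus one, the exponential becomes
\[
e^{-L_n(s^2+t^2)-i\lambda_nr_ns},\qquad L_n=\lambda_n^{2/3-2\delta}.
\]
We may restrict the integral to $|s|\le1$ and $|t|\le R_n=r_n^{-\eta}$.

Let $t_{j,n}(s)$ be the roots of a representative $Q_n(s,\cdot)$. For $s\in[-1,1]$ their imaginary parts are negligible. By (F3), the term $bH_Q$ therefore contributes, up to a negligible error and the factor $r_n^2$,
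\[
\int_{-1}^1e^{-L_ns^2-i\lambda_nr_ns}F_n(s)\,ds,\qquad F_n(s)=\sum_j\int_{t_{j,n}(s)}^{R_n}b_n(s,t)e^{-L_nt^2}\,dt .
\]
A term $b$ has the same form, with the single lower limit $-R_n$.

Consider the rectangle $|\Re s|\le1$, $-r_n\le\Im s\le0$. On it, $|t_{j,n}|\le R_n$ by \eqref{eq:roots}, and $F_n$ is holomorphic because it is symmetric in the roots. Along any sequence in the rectangle, $Q(s,\cdot)$ and $Q(\Re s,\cdot)$ have the same image over the residue field. The latter has real roots, so $\|[\Im t_{j,n}]\|<1$. For almost all $n$ we thus have $|\Im t_{j,n}|\le1/2$ and $|F_n|\le r_n^{-C}e^{L_n/4}$ on the rectangle.

Move the integral to the other three sides. On the vertical sides, the integrand is at most $r_n^{-C}e^{-L_n/2}$. On the bottom side it is at most
\[
r_n^{-C}\exp\bigl(L_n/2-\lambda_nr_n^2\bigr)=r_n^{-C}\exp\bigl(\tfrac12\lambda_n^{2/3-2\delta}-\lambda_n^{1-2\delta}\bigr).
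\]
Both bounds are negligible.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Every piecewise smooth function $u$ on an open set $\Omega\subset\R^2$ satisfies
\begin{equation}\label{eq:main}
\WF(u)=\overline{\E(u)}\cup\bigl(V(u)\times\Sph\bigr).
\end{equation}
In particular, each fibre $\WF(u)_p$ equals $\overline{\E(u)}_p$ or $\Sph$. For the ReLU this means the following.
\begin{enumerate}
\item For every $f\in C^\infty(\Omega)$,
\[
\WF(\ReLU(f))=\overline{\N_f}\cup\bigl(V(\ReLU(f))\times\Sph\bigr).
\]
\item Let $f\in\mathcal S'(\Omega)$, and let $U$ be the largest open set on which $f$ is piecewise smooth. Then \eqref{eq:main} holds for $u=\ReLU_{\kappa,\phi_\kappa}(f)|_U$. This determines $\mathcal{CS}_f$ above $C_f\cup(S_f\cap U)$, with no exceptional set.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\WF(u)_p\ne\Sph$, then Proposition~\ref{prop:balance} applies near $p$, so $p\notin V(u)$. Together with Proposition~\ref{prop:edge}, this shows that the right-hand side of \eqref{eq:main} is contained in the left-hand side. Proposition~\ref{prop:decay} gives the opposite inclusion. The two special cases follow from Section~\ref{sec:ps}, noting that $C_f\subset U$.
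\end{proof}

\section{Locating the vertices}\label{sec:tests}
\subsection{Zeros of finite order}
Let a smooth $f$ vanish to finite order $m\ge1$ at $0$. If $(\overline{\N_f})_0=\Sph$, there is nothing to decide. Otherwise, a rotation achieves the hypotheses of the next theorem.

\begin{theorem}\label{thm:finite}
Let $f$ be smooth, let $f(0,\cdot)$ have a zero of finite order $m\ge1$ at $0$, and let $(1,0)\notin(\overline{\N_f})_0$. For small $c>0$, put
\[
I_k(x)=\int_{-c}^cy^kH(f(x,y))\,dy .
\]
If $I_0,\dots,I_{m-2}$ are smooth near $0$, then $\WF(\ReLU(f))_0=(\overline{\N_f})_0$. Otherwise $\WF(\ReLU(f))_0=\Sph$.

Moreover, for every smooth $f$ we have $\WF(\ReLU(f))_p=\WF(H(f))_p$ at all points $p$ where $f$ is not flat.
\end{theorem}
\begin{proof}
By Malgrange's preparation theorem \cite[Theorem~7.5.5]{H}, $f$ is near $0$ a non-vanishing smooth function times a monic polynomial $P$ in $y$ with smooth coefficients and $P(0,y)=y^m$. Changing the sign of $f$, or multiplying it by a positive smooth function, does not affect the assertions. So let $f=P$.

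List the complex roots of $P(x,\cdot)$ as $h_1,\dots,h_m$, and write $\partial_yH(P(x,\cdot))=\sum\epsilon_j\delta_{h_j}$ with $\epsilon_j\in\{0,\pm1\}$. Put $\sigma_k(x)=\sum\epsilon_jh_j^k$. Near $0$, the functions $\sigma_0$ and $\sigma_k+kI_{k-1}$, $k\ge1$, are constant. The equations $P(x,h_j)=0$ give a linear recursion of order $m$ for the $\sigma_k$. So $I_0,\dots,I_{m-2}$ are smooth if and only if all $\sigma_k$ are smooth.

\emph{Step 1: Necessity.} Suppose $\WF(\ReLU(P))_0\ne\Sph$. By Theorem~\ref{thm:main}, this fibre does not contain $\pm(1,0)$. So $\int\chi(y)y^k\ReLU(P)\,dy$ is smooth near $x=0$ for a cut-off $\chi$ equal to $1$ near $0$. Hence so are the functions
\[
w_k(x)=\sum_j\epsilon_j\int_0^{h_j}y^kP(x,y)\,dy,\qquad k\ge0,
\]
on a common neighbourhood. We have to remove the weight $P$.

Regard the $h_j$ and $\epsilon_j$ as variables in the reduced ring $\mathcal B_2=\R[h_j,\epsilon_j]/(\epsilon_j^3-\epsilon_j)$, and put $P=\prod(y-h_j)$. Let $\mathcal B_1\subset\mathcal B_2$ be generated by the coefficients of $P$ and all $\sigma_k$. Let $\mathcal B_0\subset\mathcal B_1$ be generated by the coefficients of $P$, by $\sigma_0$, and by all $w_k$. All three rings are finite over the algebra generated by the coefficients of $P$. So every complex point of $\mathcal B_0$ or $\mathcal B_1$ comes from one of $\mathcal B_2$.

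Let two complex points of $\mathcal B_2$ agree on $\mathcal B_0$. They have the same $P$, and the difference of their measures $\sum\epsilon_j\delta_{h_j}$ annihilates each polynomial $F$ with $P\mid F'$. By Hermite interpolation, such $F$ take arbitrary values at the distinct roots of $P$. So the measures coincide, and the points agree on $\mathcal B_1$.

By Theorem~\ref{thm:swan}, $\mathcal B_1$ arises from $\mathcal B_0$ by successively adjoining elements whose squares and cubes are already present. Substituting the actual roots and signs turns the elements of $\mathcal B_1$ into real functions of $x$, and those of $\mathcal B_0$ into smooth functions. By Theorem~\ref{thm:joris}, all $\sigma_k$ are smooth.

\emph{Step 2: Sufficiency.} Suppose that all $\sigma_k$ are smooth. Let $u$ be $\ReLU(P)$, with pieces $0,P$ and $g=1$, or $H(P)$, with pieces $0,1$ and $g=P$. Choose a small box $U$ around $0$ above which $\overline{\N_P}$ stays away from $\pm(1,0)$. Make it so narrow that the real roots of $P$ over its base lie in its middle half. Take a conic zoom in $U$. Up to a constant factor, $G=\pm\tilde P$ is monic in $T_1[y]$.

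For generic $x$, let $y_j$ be the distinct roots of $G(x,\cdot)$. Let $\alpha_j$ be the jump of $H(\tilde P(x,\cdot))$ at $y_j$, with $\alpha_j=0$ at non-real roots. It is the sum of the signs $\epsilon$ over those magnified roots of $P$ whose class is $y_j$. By the binomial formula and (F1) applied to the $\sigma_l$, each sum $\sum\alpha_jy_j^k$ is given by an element of $T_1$. Repeat Step 3 of Proposition~\ref{prop:balance} for these sums, with the Vandermonde determinant in place of Lemma~\ref{lem:indep}. We obtain monic hyperbolic $Q_\pm\in T_1[y]$, whose product is a squarefree divisor of $G$, such that at generic points
\[
H(\tilde P)=\text{const}+H_{Q_+}-H_{Q_-}.
\]

It remains to replace $Q_\pm$ by Weierstrass polynomials. Apply Lemma~\ref{lem:edge} at their zeros over generic $x$, moving the centre of the zoom to the zero in question. By the choice of $U$, all slopes are bounded by a constant in $\R$. By Remark~\ref{rem:mvt}, each ordered root $h$ satisfies $\|h(x)-h(0)\|\le\|x\|$. So the Gauss norm $\prod_h\max\{1,\|h(x)\|\}$ of $Q_\pm(x,\cdot)$ is the same for all $\|x\|\le1$. Hence $\bar Q_\pm(0,\cdot)\ne0$. As $Q_\pm$ is conic, it is regular in $y$.

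Weierstrass preparation now removes the roots outside $D$. These stay outside $D$ and keep their sign for all $x\in D$, so $H_{Q_\pm}$ changes only by a constant on $D^2$. Thus the zoom is balanced for both choices of $u$. By Theorem~\ref{thm:main} and Proposition~\ref{prop:edge}, both fibres equal $(\overline{\N_P})_0$.

Finally, we have shown that the two fibres agree whenever that of $\ReLU(f)$ is not $\Sph$. In the remaining case they agree because $\WF(fH(f))\subset\WF(H(f))$.
\end{proof}

\subsection{Piecewise analytic functions}
\begin{theorem}\label{thm:analytic}
Let $u$ be piecewise analytic near $p$. Suppose that, almost everywhere near $p$,
\begin{equation}\label{eq:an}
u=b_0+\sum_{i=1}^lb_iH(\varphi_i),
\end{equation}
where the $b_i$ and $\varphi_i$ are analytic, $b_i\not\equiv0$ for $i\ge1$, and the sets $\{\varphi_i=0\}$ are distinct germs of curves through $p$ with $\nabla\varphi_i(p)\ne0$. Then
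\[
\WF(u)_p=\{\pm\nabla\varphi_i(p)/|\nabla\varphi_i(p)|:1\le i\le l\}.
\]
If $u$ has no such representation, then $\WF(u)_p=\Sph$.
\end{theorem}
\begin{proof}
In \eqref{eq:an}, each term is singular only in the directions normal to its curve. Every point of such a curve near $p$, other than $p$, carries an edge of $u$. This proves the first claim.

Now let $p=0$ and $\WF(u)_0\ne\Sph$. Let $\Phi$ be the product of $g$ and the non-zero differences of the pieces. Rotate so that $(1,0)\notin\WF(u)_0$ and $\Phi(0,\cdot)\not\equiv0$. By Puiseux's theorem, there is an integer $L\ge1$ such that the distinct small roots of $\Phi(\tau^L,\cdot)$ are holomorphic functions $Y_j(\tau)$. Along each of the rays $\arg\tau=0$ and $\arg\tau=\pi/L$, the real roots, their order, and the pieces between them do not change for small $\tau\neq0$. We obtain two tuples of jumps $\alpha^+$ and $\alpha^-$ as in \eqref{eq:jumps}, with the same sum.

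The moments $\int\chi(y)y^ku\,dy$ are smooth near $x=0$ for a cut-off $\chi$ with small support. As in \eqref{eq:mom}, the two holomorphic functions
\[
\sum_j\int_0^{Y_j(\tau)}\alpha_j^\pm(\tau^L,y)y^k\,dy
\]
therefore equal $\mu_k(\tau^L)$ on their respective rays, for a single smooth function $\mu_k$. They have the same Taylor series, so they agree on a disc independent of $k$. Lemma~\ref{lem:indep} gives $\alpha^+=\alpha^-$.

If $\alpha_j^+\ne0$, then $Y_j$ is real on both rays. So its series contains only powers of $\tau^L$, and $Y_j$ is a real analytic function of $x$. This is \eqref{eq:an} with $\varphi_j=y-Y_j$ and $b_j=\alpha_j^+$.
\end{proof}

\begin{corollary}\label{cor:parity}
Let $f\not\equiv0$ be analytic near $p$. Then $\WF(\ReLU(f))_p\ne\Sph$ if and only if both of the following hold.
\begin{enumerate}
\item $f=\varphi_1\cdots\varphi_l\,h$, where the $\varphi_i$ are as in Theorem~\ref{thm:analytic} and $h$ is analytic and does not change sign.
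\item For each $i$, the restriction of $\prod_{j\ne i}\varphi_j$ to $\{\varphi_i=0\}$ has even order at $p$.
\end{enumerate}
In that case the fibre consists of the normals to the $l$ curves.
\end{corollary}
\begin{proof}
The piece of $\ReLU(f)$ changes exactly where $f$ changes sign. So \eqref{eq:an} implies the first condition. Given that condition, the jump across $\{\varphi_i=0\}$ is $f$ times the sign of $\prod_{j\ne i}\varphi_j$, up to a fixed sign. A representation \eqref{eq:an} exists exactly when this jump is the same on both halves of each curve, which is the second condition.
\end{proof}
The examples in the introduction follow from this corollary.

\begin{remark}\label{rem:tight}
Three examples show in which sense the results are tight. In the first and third, $\chi_k\ge0$ are bump functions on disjoint discs with centres $q_k\to0$. The discs shrink to $0$, their closures are disjoint and avoid $0$, and $\chi_k(q_k)=1$.
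\begin{enumerate}
\item \emph{For smooth $f$, every non-empty closed symmetric set $\Sigma\subset\Sph$ is a fibre.} Let $\xi_k\in\Sigma$ accumulate at every point of $\Sigma$, and put $f=\sum c_k\chi_k(z)\,\xi_k\cdot(z-q_k)$. Choose $c_k>0$ so small that $f$ is smooth, and that the Fourier transform of the positive part of the $k$th term is at most $2^{-k}(1+|\zeta|)^{-k}$ in directions at distance at least $1/k$ from $\Sigma$. Then $\WF(\ReLU(f))_0=\Sigma$. So the finiteness in Theorem~\ref{thm:analytic} does not extend to smooth functions.
\item \emph{The Taylor series at a point and the limiting normals do not suffice to detect a vertex.} Glaeser \cite{Glaeser} found a smooth $\gamma$, flat at $0$ and positive elsewhere, such that $\sqrt\gamma$ is $C^1$ but not $C^2$ near $0$. For $f=y^2-\gamma(x)$ we have $(\overline{\N_f})_0=\{\pm(0,1)\}$ and $I_0=2c-2\sqrt\gamma$. So the fibre is $\Sph$. For $f=y^2-e^{-1/x^2}$, the Taylor series and the limiting normals are the same, but the fibre is $\{\pm(0,1)\}$.
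\item \emph{The dichotomy fails for general continuous $f$.} Let $f=\sum\lambda_k^{-1}\chi_k(z)(1+\cos\lambda_kx)$, with $\lambda_k$ increasing fast enough. Then $\ReLU(f)=f$ is smooth off $0$ and decays faster than any power at $0$, so it has no edges. Its second derivatives are unbounded, and a Fourier bound as in the first example gives $\WF(f)_0=\{\pm(1,0)\}$. Here $0\in S_f$.
\end{enumerate}
\end{remark}

\subsection{Convolutional residual networks}
A filter $(\theta_{ij})$ on a grid of width $h>0$ acts on functions on $\R^2$ by $f\mapsto\sum\theta_{ij}f(\cdot-h(i,j))$. Sampling on the grid recovers the discrete convolution. With this interpretation, the closure properties in Section~\ref{sec:ps} give the following.

\begin{corollary}
Consider a convolutional residual ReLU network of any depth and with any weights. If its inputs and biases are piecewise smooth, then the wavefront set of every channel in every layer is given by \eqref{eq:main}. If they are piecewise analytic, then every fibre is finite or equal to $\Sph$, as decided by Theorem~\ref{thm:analytic}.
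\end{corollary}
Cancellations in sums and residual connections are accounted for, since the formula is applied to the channel itself. The continuum network of \cite{AKOP} instead replaces filters by differential operators, and it also contains Radon transforms. These operations can leave the piecewise smooth class. For that network, Theorem~\ref{thm:main} applies to each ReLU wherever its input is piecewise smooth.

\appendix
\section{Results from non-archimedean analysis and algebra}\label{app}
The properties of $K$ stated at the start of Section~\ref{sec:zoom} are found in \cite{LR} and \cite[Sections~2--3]{TW}. Every positive real number is the norm of an element of $K$, so $T_1$ and $T_2$ are rescaled standard Tate algebras. Roots of polynomials over $K(i)$ depend continuously on the coefficients \cite[Section~3.4]{BGR}.

\begin{theorem}[{\cite[Section~5.2]{BGR}}]\label{thm:tate}
The ring $T_1$ is a principal ideal domain in which each non-zero element is a unit times a polynomial. The ring $T_2$ is a Noetherian domain. Let $F=\sum_lF_l(x)y^l\in T_2$. Suppose that $F_d$ is a unit and that, in the supremum norm on $D^2$, the term $F_dy^d$ is the last term of maximal norm. Then every element of $T_2$ has a unique remainder modulo $F$ in $T_1[y]$ of degree less than $d$. Moreover, $F$ is a unit times a monic polynomial of degree $d$ that satisfies the same hypothesis.
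\end{theorem}

\begin{theorem}[Joris \cite{Joris}]\label{thm:joris}
If $b$ is a real function on an open interval and $b^2$ and $b^3$ are smooth, then $b$ is smooth.
\end{theorem}

\begin{theorem}[Swan {\cite[Section~2]{Swan}}]\label{thm:swan}
Let $\mathcal B_0\subset\mathcal B_1$ be a finite extension of reduced finitely generated $\R$-algebras that is bijective on complex points. Then $\mathcal B_1$ is obtained from $\mathcal B_0$ by finitely many extensions $\mathcal B\subset\mathcal B[b]$ with $b^2,b^3\in\mathcal B$.
\end{theorem}
Swan's hypothesis is that the extension is integral, bijective on prime ideals, and trivial on residue fields. It follows from the one above. Indeed, in characteristic zero, the number of complex points above a general complex point of the subvariety of a prime $\mathfrak p\subset\mathcal B_0$ is the sum of the residue degrees of the primes above $\mathfrak p$.

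\begin{thebibliography}{99}
\bibitem{AKOP} H.~Andrade-Loarca, G.~Kutyniok, O.~\"Oktem, and P.~Petersen. Deep microlocal reconstruction for limited-angle tomography. arXiv:2108.05732, 2021.
\bibitem{BGR} S.~Bosch, U.~G\"untzer, and R.~Remmert. \emph{Non-Archimedean Analysis}. Springer, 1984.
\bibitem{Bubba} T.~A. Bubba et al. Learning the invisible: a hybrid deep learning-shearlet framework for limited angle computed tomography. \emph{Inverse Problems}, 35, 2019.
\bibitem{FGH} J.~Frikel, S.~G\"oppel, and M.~Haltmeier. Data-proximal null-space networks for inverse problems. arXiv:2309.06573.
\bibitem{Glaeser} G.~Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 13:203--210, 1963.
\bibitem{GL} K.~Guo and D.~Labate. Characterization and analysis of edges in piecewise smooth functions. \emph{Appl. Comput. Harmon. Anal.}, 41, 2016.
\bibitem{H} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, second edition, 1990.
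\bibitem{Joris} H.~Joris. Une $C^\infty$-application non-immersive qui poss\`ede la propri\'et\'e universelle des immersions. \emph{Arch. Math.}, 39:269--277, 1982.
\bibitem{KL} G.~Kutyniok and D.~Labate. Resolution of the wavefront set using continuous shearlets. \emph{Trans. Amer. Math. Soc.}, 361, 2009.
\bibitem{KP} G.~Kutyniok and P.~Petersen. Classification of edges using compactly supported shearlets. \emph{Appl. Comput. Harmon. Anal.}, 42, 2017.
\bibitem{LR} A.~H. Lightstone and A.~Robinson. \emph{Nonarchimedean Fields and Asymptotic Expansions}. North-Holland, 1975.
\bibitem{Quinto} E.~T. Quinto. Singularities of the X-ray transform and limited data tomography in $\R^2$ and $\R^3$. \emph{SIAM J. Math. Anal.}, 24:1215--1225, 1993.
\bibitem{Scholtes} S.~Scholtes. \emph{Introduction to Piecewise Differentiable Equations}. Springer, 2012.
\bibitem{Swan} R.~G. Swan. On seminormality. \emph{J. Algebra}, 67:210--229, 1980.
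\bibitem{TW} T.~D. Todorov and R.~S. Wolf. Hahn field representation of A.~Robinson's asymptotic numbers. arXiv:math/0601722.
\bibitem{Vassiliev} V.~A. Vassiliev. \emph{Applied Picard--Lefschetz Theory}. American Mathematical Society, 2002.
\end{thebibliography}
\end{document}
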